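# ON THE ATTAINABILITY OF THE OPTIMAL BANDWIDTH FOR FUNCTIONS OF A GAUSSIAN PROCESS

Claude

*Autonomous unpublished manuscript*

Stone's theorem says that, for independent data, cross-validation asymptotically does as well as the bandwidth that minimizes integrated squared error for the sample at hand. We determine when this remains true for a measurable function of an ergodic Gaussian process whose spectrum is bounded away from zero. The marginal density $f$ is assumed bounded, but we require neither smoothness nor a rate of decay of the covariances. For a kernel of order $r$, it is true if and only if either $f^{(r)}$ is not square-integrable, or the variance of the sample mean of $f^{(r)}(X_i)$ is negligible relative to minimum mean integrated squared error. Under the standard long-memory model, with covariances of size $i^{-\alpha}$, failure of this condition defeats every selector: none is optimal locally uniformly in an unknown shift of the Gaussian process. For second-order kernels, $\alpha\le\frac45$ and a smooth, increasing, nonaffine transformation, every selector fails for almost every fixed shift. When the Hermite rank is 1, $f^{(r)}$ is square-integrable and $\alpha<2r/(2r+1)$, we find the best attainable local risk exactly. It is achieved by a weighted form of cross-validation that uses the value of $\alpha$.

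*Key words and phrases.* Asymptotic optimality, bandwidth choice, contiguity, cross-validation, Gaussian process, Hermite rank, integrated squared error, long-range dependence.

**1. Introduction.** A bandwidth selector is called asymptotically optimal if its integrated squared error (ISE) is asymptotic to the smallest ISE that any bandwidth gives on the same sample. Hall (1983) and Stone (1984) established this property for the cross-validation rule of Rudemo (1982) and Bowman (1984). Stone's theorem covers independent data from any bounded density, and Hart and Vieu (1990) treated rapidly mixing sequences. Hall, Lahiri and Truong (1995) studied smooth monotone functions of a Gaussian process, allowing covariances $\gamma(i)\sim ci^{-\alpha}$ with any $\alpha>0$. They found that the independent-data bandwidth minimizes mean integrated squared error (MISE) to first order, and that cross-validation does so when the transformation is symmetric. They also noticed that for small $\alpha$ the ISE is not asymptotic to its mean, and they set aside the question of which benchmark is appropriate.

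Under long memory, therefore, results about MISE do not answer Stone's question. The closest work on that question is by Claeskens and Hall (2002). They showed that long-range dependence generally increases the order of the distance between the ISE- and MISE-optimal bandwidths. They also showed that the cross-validation bandwidth is usually perfectly negatively correlated, in the limit, with the former. Those results describe particular bandwidths. We know of no earlier necessary and sufficient condition for Stone's conclusion in this setting, and no bound that applies to all selectors.

Both are provided here. For simplicity we describe our conclusions for a second-order kernel and $X_i=a(Y_i)$, where $Y$ is Gaussian and $f$ is bounded.

Section 2 assumes only that $Y$ is ergodic with spectrum bounded away from zero. If $f''$ is not square-integrable, cross-validation is asymptotically optimal however slowly the covariances decay. Otherwise it is optimal exactly when $\operatorname{var}\{n^{-1}\sum f''(X_i)\}$ is of smaller order than minimum MISE.

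Section 3 specializes to long memory at frequency zero. There cross-validation is optimal whenever any method is, provided optimality is required to persist under small shifts of $Y$. Among smooth increasing transformations, when $\alpha\le\frac45$, only the affine ones escape: for any other, every selector fails at almost every shift. For independent data the limits found by Hall and Marron (1991) and Hall and Johnstone (1992) affect ISE only at second order. Here the loss is of first order.

Section 4 measures the loss when the Hermite rank is 1, $f''\in L^2$ and $\alpha<\frac45$. When the loss is present, cross-validation matches the best bandwidth with limiting probability $\frac12$, and no selector does so more often, locally uniformly. On the other half of the samples its efficiency can be arbitrarily close to zero. We identify the best possible selector and show that it recovers less than 2% of the best bandwidth's advantage in risk.

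The explanation is that long memory adds a persistent random error to the estimator. If that error points against $f''$, oversmoothing cancels part of it. The best bandwidth exploits this, but a selector cannot tell such an error from a small change in $f$.

Hermite expansions of empirical measures are due to Dehling and Taqqu (1989), and were applied to kernel estimators by Csörgő and Mielniczuk (1995) and Mielniczuk (1997). Separating a conditional mean from the remaining noise follows Wu and Mielniczuk (2002). Our treatment of that noise is modelled on Stone (1984). The lower bounds use the methods of Le Cam and Hájek [see van der Vaart (1998)].

Throughout, $K$ is a symmetric, Lipschitz, compactly supported kernel of even order $r\ge2$. Thus $\int K=1$, $\int x^jK=0$ for $1\le j<r$, and $\int x^rK\neq0$. We assume that its Fourier transform $k$ satisfies $k(t)\ne1$ for $t\neq0$, which is automatic when $K\ge0$. Put $R(K)=\int K^2$, $K_h=h^{-1}K(\cdot/h)$ and

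$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad \Delta(h)=\|\hat f_h-f\|^2,\qquad M(h)=E\Delta(h).$$

Norms and inner products are those of $L^2=L^2(\mathbb R)$, and $f^{(r)}$ is a weak derivative. Bandwidths range over $\mathcal H_n=[n^{-1},1]$, and $M_n=\min_hM(h)$. A *selector* is any measurable function $\hat h$ of the ordered sample with values in $\mathcal H_n$. It is *asymptotically optimal* if its efficiency

$$\mathcal E(\hat h)=\min_h\Delta(h)\big/\Delta(\hat h)$$

converges to 1 in probability. Positive constants are denoted by $c$ and $C$.

**2. A necessary and sufficient condition for cross-validation to be optimal.** Let $\{Y_i\}$ be a stationary Gaussian sequence with zero mean, unit variance and covariance function $\gamma$. Let $\{\varepsilon_i\}$ be independent, identically distributed and independent of $\{Y_i\}$. We observe $X_i=a(Y_i,\varepsilon_i)$ for a measurable function $a$, which need not depend on its second argument. Conditions (C₁) are the following.

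(a) $X_1$ has a bounded density $f$, and is not independent of $|Y_1|$.

(b) $n^{-1}\sum_{i\le n}\gamma(i)^2\to0$.

(c) For some $0<\kappa<1$ and all $n$, the covariance matrix $\Sigma_n$ of $Y_1,\dots,Y_n$ has no eigenvalue below $\kappa$.

The second part of (a) is automatic when $X_i=a(Y_i)$, since $X_1$ then takes at most two values given $|Y_1|$. Condition (b) is ergodicity, and (c) bounds the spectrum away from zero.

Let $\hat f_{h,-i}$ be the estimator computed without $X_i$. For nonrandom weights $w_i\ge0$ with $\sum w_i=1$ and $\sum w_i^2=O(n^{-1})$, define

$$CV_w(h)=\|\hat f_h\|^2-2\sum_{i=1}^nw_i\hat f_{h,-i}(X_i).$$

Equal weights give ordinary least-squares cross-validation, whose minimizer we denote by $\hat h_{CV}$.

THEOREM 2.1. *Under conditions* (C₁), $M(\hat h_{CV})/M_n\to1$ *in probability. Any selector with this property, and in particular* $\hat h_{CV}$, *is asymptotically optimal if and only if*

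$$f^{(r)}\notin L^2\qquad\text{or}\qquad \operatorname{var}\Big\{n^{-1}\sum_{i=1}^nf^{(r)}(X_i)\Big\}=o(M_n).\tag{2.1}$$

The proof rests on a common expansion of ISE and $CV_w$. By (c) we may take $Y_i=W_i+\kappa^{1/2}Y_i'$. Here $W$ is stationary Gaussian with variance $s^2=1-\kappa$, and $Y'$ is independent standard Gaussian white noise. The covariance $\gamma_W$ of $W$ agrees with $\gamma$ at nonzero lags. Given $W$, the $X_i$ are independent, with densities $p_i$, say. Put

$$f_n=n^{-1}\sum p_i,\qquad f_w=\sum w_ip_i,\qquad \tau_n^2=E\|f_n-f\|^2.$$

Let $H_q$ be the orthonormal Hermite polynomials, $\phi$ the standard normal density, and $J_q(x)=f(x)E\{H_q(Y_1)\mid X_1=x\}$. The map

$$\psi\mapsto f\,E\{\psi(Y_1)\mid X_1=\cdot\}\tag{2.2}$$

from $L^2(\phi)$ to $L^2$ has squared norm at most $\sup f$. In particular $\|J_q\|^2\le\sup f$. Applying (2.2) to Mehler's expansion of the conditional density of $Y_i$ given $W_i$, divided by $\phi$, gives $p_i=\sum_{q\ge0}s^qH_q(W_i/s)J_q$. Hence

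$$f_w-f=\sum_{q\ge1}Z_q^wJ_q,\qquad Z_q^w=s^q\sum_iw_iH_q(W_i/s),\qquad E(Z_q^w)^2=\sum_{i,j}w_iw_j\gamma_W(i-j)^q.\tag{2.3}$$

The $Z_q^w$ are uncorrelated and have zero mean. We write $Z_q$ when the weights are equal.

Finally, put $B_h=K_h*f-f$ and

$$\beta(h)=M_n^{-1/2}\|B_h\|,\qquad \nu(h)=\frac{R(K)}{nhM_n},\qquad \Psi_n(h,z)=\beta(h)^2+\nu(h)+2\beta(h)z.$$

Let $u=\operatorname{sgn}(\int x^rK)\,f^{(r)}/\|f^{(r)}\|$ if $f^{(r)}\in L^2$, and $u=0$ otherwise.

PROPOSITION 2.2. *Assume* (C₁).

(i) *Uniformly in* $h$, $M(h)\sim\|B_h\|^2+R(K)/(nh)+\tau_n^2$. *Moreover* $\|B_h\|\ge ch^r$, $M_n\ge cn^{-2r/(2r+1)}$ *and* $M_n\to0$.

(ii) *The sequence* $V_n=M_n^{-1/2}(f_n-f)$ *is tight in* $L^2$, *and* $\|V_n\|^2$ *is uniformly integrable. Any subsequential limit* $V$ *has zero mean, and either vanishes almost surely or has no atoms.*

(iii) *Let* $g_n$ *be nonrandom, with* $M_n^{-1/2}(g_n-f)$ *relatively compact in* $L^2$, *and put* $V_n^g=M_n^{-1/2}(f_n-g_n)$. *Uniformly in* $h$,

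$$\|\hat f_h-g_n\|^2/M_n=\Psi_n(h,\langle u,V_n^g\rangle)+\|V_n^g\|^2+o_p\{1+\beta(h)^2+\nu(h)\}.$$

(iv) *Suppose* $V_n^w=M_n^{-1/2}(f_n-f_w)$ *is tight in* $L^2$. *Then, with* $C_n$ *random but free of* $h$, *and uniformly in* $h$,

$$CV_w(h)/M_n=\Psi_n(h,\langle u,V_n^w\rangle)+C_n+o_p\{1+\beta(h)^2+\nu(h)\}.$$

This is proved in Section 5. To apply it, note that every subsequence contains another along which $\tau_n^2/M_n\to\theta$ and $V_n\to V$ in distribution. We always argue along such subsequences. Then $E\|V\|^2=\theta$, and by (i), $\min_h\Psi_n(h,0)\to1-\theta$. Also

$$\Psi_n(h,z)\ge\tfrac12\{\beta(h)^2+\nu(h)\}-2z^2.$$

So $\beta^2+\nu=O_p(1)$ at any bandwidth that nearly minimizes the left-hand side in (iii) or (iv), and the remainders there are $o_p(1)$.

Suppose $f^{(r)}\in L^2$. Then $\|B_h\|\sim ch^r$ as $h\to0$, and $h\to0$ uniformly on sets where $\beta(h)$ is bounded. On such sets $\nu(h)\sim\lambda_n\beta(h)^{-1/r}$, where $\lambda_n=cn^{-1}M_n^{-1-1/(2r)}$ is bounded by (i). We may assume $\lambda_n\to\lambda$, and $\lambda=0$ exactly when $\theta=1$. The range of $\beta(h)$ eventually contains any compact subset of $(0,\infty)$. Thus $\Psi_n$ is approximated by

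$$\Psi(\beta,z)=\beta^2+\lambda\beta^{-1/r}+2\beta z,\qquad\beta\ge0,$$

with the middle term omitted if $\lambda=0$. This function is strictly convex in $\beta$, and its minimizer $\beta^*(z)$ is continuous in $z$. If $\lambda>0$ then $\beta^*$ is strictly decreasing, and if $\lambda=0$ then $\beta^*(z)=(-z)_+$. In both cases

$$\beta^*(z)\neq\beta^*(z')\qquad\text{whenever }z<0\text{ and }z'\ne z.\tag{2.4}$$

Consequently, for any $z_n=O_p(1)$ and any random $h_n$,

$$\begin{aligned}&\min_h\Psi_n(h,z_n)=\Psi\{\beta^*(z_n),z_n\}+o_p(1),\\&\Psi_n(h_n,z_n)=\min_h\Psi_n(h,z_n)+o_p(1)\ \Longrightarrow\ \beta(h_n)=\beta^*(z_n)+o_p(1).\end{aligned}\tag{2.5}$$

PROOF OF THEOREM 2.1. With equal weights $V_n^w=0$, so (iv) gives $\Psi_n(\hat h_{CV},0)\to1-\theta$ in probability. By (i) this is equivalent to $M(\hat h_{CV})/M_n\to1$. Let $\hat h$ be any selector with that property, and apply (iii) with $g_n=f$.

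If $f^{(r)}\notin L^2$ then $u=0$. Both $\Delta(\hat h)/M_n$ and $\min_h\Delta(h)/M_n$ then equal $1-\theta+\|V_n\|^2+o_p(1)$. The limit $1-\theta+\|V\|^2$ is almost surely positive, because $V$ has no atoms when $\theta=1$. Hence $\mathcal E(\hat h)\to1$.

If $f^{(r)}\in L^2$, put $z=\langle u,V\rangle$. By (2.5), $\beta(\hat h)\to\beta^*(0)$ and

$$\mathcal E(\hat h)\to\frac{\Psi\{\beta^*(z),z\}+\|V\|^2}{\Psi\{\beta^*(0),z\}+\|V\|^2}$$

in distribution. The denominator is almost surely positive. Indeed, it is at least $\lambda\beta^*(0)^{-1/r}$ if $\lambda>0$, and it equals $\|V\|^2$ if $\lambda=0$. So the limit is 1 if and only if $\beta^*(z)=\beta^*(0)$ almost surely. Since $Ez=0$, (2.4) shows that this happens if and only if $Ez^2=0$. By uniform integrability $Ez^2=\lim E\langle u,V_n\rangle^2$, and conditioning on $W$ gives

$$\operatorname{var}\Big\{n^{-1}\sum u(X_i)\Big\}=M_nE\langle u,V_n\rangle^2+O(n^{-1}).$$

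As $n^{-1}=o(M_n)$, we have $Ez^2=0$ along every subsequence exactly when (2.1) holds. □

For independent data the variance in (2.1) is $O(n^{-1})$, and we recover Stone's conclusion. Under dependence it is smoothness that causes trouble. If $K\ge0$ and $f$ has a jump or a corner, cross-validation is optimal for every process satisfying (C₁).

On the other hand, the condition can fail even for Gaussian data. Take $r=2$, $X_i=Y_i$ and $\gamma(i)=ci^{-\alpha}\{\cos(\omega i)+o(1)\}$ with $0<\omega<\pi$. Suppose that (c) holds and that the spectral density is bounded near zero. Then $EZ_1^2=O(n^{-1})$, and for $\alpha<\frac12$ the term $Z_2J_2$ dominates (2.3), with $EZ_2^2$ of size $n^{-2\alpha}$. Since $J_2$ is a multiple of $f''$, (2.1) fails when $\alpha\le\frac25$.

**3. Limits to the performance of arbitrary selectors.**

3.1. *Summary and main results.* Failure of cross-validation might be blamed on the method, which ignores both the covariances and the time order. We now show that under the usual long-memory model no other method can do better in Stone's sense.

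Conditions (C₂) are that $\gamma(i)\sim ci^{-\alpha}$ with $c>0$ and $0<\alpha<1$, and that $Y$ has spectral density $|1-e^{\mathrm i\omega}|^{\alpha-1}S(\omega)$ with $S$ positive and continuous. They imply (b) and (c). They hold for fractional Gaussian noise with long memory, and for stationary invertible ARIMA$(p,d,q)$ processes with $0<d<\frac12$, where $\alpha=1-2d$.

Let $m=\min\{q\ge1:J_q\ne0\}$ be the Hermite rank, and put

$$\rho=\langle u,J_m\rangle/\|J_m\|.$$

Up to sign, $\rho$ is the cosine of the angle between $f^{(r)}$ and $J_m$. It is zero if $f^{(r)}\notin L^2$.

Write $P_\mu$ for the model $X_i=a(Y_i+\mu,\varepsilon_i)$, and $f_\mu$ for its marginal density. Under $P_\mu$, ISE and efficiency refer to $f_\mu$, while $M_n$ keeps its value at $\mu=0$. Selectors may depend on $a$ and $\gamma$, but not on $\mu$. In particular they are not told the marginal mean, or other features that would reveal $\mu$. Call a selector *locally optimal* if $\mathcal E(\hat h)\to1$ in $P_{\mu_n}$-probability for every sequence $\mu_n=O(n^{-\alpha/2})$.

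THEOREM 3.1. *Under conditions* (C₁) *and* (C₂), *the following are equivalent:*

(i) $\hat h_{CV}$ *is asymptotically optimal;*

(ii) $\hat h_{CV}$ *is locally optimal;*

(iii) *some selector is locally optimal;*

(iv) $\rho=0$ *or* $m\alpha>2r/(2r+1)$.

If $a$ is an odd, increasing function of $Y_i$ alone, then $f$ is even and $J_1$ is odd, so $\rho=0$. Thus in the symmetric case considered by Hall, Lahiri and Truong (1995), cross-validation is optimal in Stone's sense for every $\alpha$. The next theorem shows that this case is exceptional. It also removes the uniformity requirement from the lower bound.

THEOREM 3.2. *Assume* (C₂) *and* $r=2$, *and let* $X_i=a(Y_i+\mu)$. *Suppose* $a$ *has three continuous derivatives, all bounded, and* $\inf a'>0$.

(i) *If* $a$ *is affine or* $\alpha>\frac45$, *then* $\hat h_{CV}$ *is asymptotically optimal for every* $\mu$.

(ii) *Otherwise, for any selector, the set of* $\mu$ *at which it is asymptotically optimal has Lebesgue measure zero.*

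3.2. *Technical details.* Let $\bar Y$ be the mean of $Y_1,\dots,Y_n$, and put $\sigma_n^2=\operatorname{var}\bar Y$. Let $\hat Y=v_n\mathbf 1^{\mathsf T}\Sigma_n^{-1}(Y_1,\dots,Y_n)^{\mathsf T}$ be the best linear unbiased estimator of the mean, where $v_n=(\mathbf 1^{\mathsf T}\Sigma_n^{-1}\mathbf 1)^{-1}=\operatorname{var}\hat Y$. With $d=(1-\alpha)/2$, the results of Adenstedt (1974) give, under (C₂),

$$\sigma_n^2\sim cn^{-\alpha},\qquad v_n/\sigma_n^2\to e_\alpha=\frac{(1+2d)\,\Gamma(1+d)\,\Gamma(2-2d)}{\Gamma(1-d)}.\tag{3.1}$$

The constant satisfies $0.98<e_\alpha<1$ [see Samarov and Taqqu (1988)]. The likelihood ratio of $(Y_i+\mu)_{i\le n}$ to $(Y_i)_{i\le n}$ is

$$\exp\{\mu\hat Y/v_n-\mu^2/(2v_n)\}.\tag{3.2}$$

So $P_{\mu_n}$ and $P_0$ are mutually contiguous when $\mu_n=O(n^{-\alpha/2})$. Applying (2.2) to $\phi(\cdot-\mu)/\phi$ gives

$$f_\mu=\sum_{q\ge0}(q!)^{-1/2}\mu^qJ_q=f+(m!)^{-1/2}\mu^mJ_m+O(|\mu|^{m+1})\quad\text{in }L^2.\tag{3.3}$$

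PROOF OF THEOREM 3.1. If $m\alpha\ge1$, (2.3) gives $\tau_n^2=O(n^{-1}\log n)=o(M_n)$. If $m\alpha<1$, it gives $EZ_m^2\sim cn^{-m\alpha}$ and

$$E\Big\|\sum_{q>m}Z_qJ_q\Big\|^2\le Cn^{-1}\sum_{|i|<n}|\gamma_W(i)|^{m+1}=o(n^{-m\alpha}).$$

Hence $V$ is always a random multiple of $J_m$. When $f^{(r)}\in L^2$, Proposition 2.2(i) shows that $\theta=0$ if and only if $m\alpha>2r/(2r+1)$. So $\langle u,V\rangle=0$ almost surely exactly when (iv) holds. By the proof of Theorem 2.1, (i) and (iv) are equivalent.

Let $\mu_n=O(n^{-\alpha/2})$ and $g_n=f_{\mu_n}$. By (3.3) we may assume that $M_n^{-1/2}(g_n-f)\to v$, where $v$ is a multiple of $J_m$ and $v=0$ if $\theta=0$. By contiguity, a selector is optimal under $P_{\mu_n}$ if and only if

$$\min_h\|\hat f_h-g_n\|^2\big/\|\hat f_{\hat h}-g_n\|^2\to1\quad\text{in }P_0\text{-probability}.\tag{3.4}$$

Suppose (iv) holds, so that $\langle u,V-v\rangle=0$. For $\hat h=\hat h_{CV}$, Proposition 2.2(iii) shows that numerator and denominator in (3.4) both equal $M_n\{1-\theta+\|V_n^g\|^2+o_p(1)\}$. The limit $1-\theta+\|V-v\|^2$ is almost surely positive, since $V$ has no atoms when $\theta=1$. This proves (ii), and (ii) implies (iii).

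Suppose (iv) fails, and take $\mu_n=n^{-\alpha/2}$. Then $\theta>0$ and $\langle u,v\rangle\ne0$. If $\hat h$ were optimal under both $P_0$ and $P_{\mu_n}$, then (3.4) and (2.5) would give, under $P_0$,

$$\beta^*(\langle u,V_n\rangle)+o_p(1)=\beta(\hat h)=\beta^*(\langle u,V_n\rangle-\langle u,v\rangle)+o_p(1).$$

Hence $\beta^*(z)=\beta^*(z-\langle u,v\rangle)$ almost surely, where $z=\langle u,V\rangle$. But $z$ has zero mean and positive variance, so $P(z<0)>0$. This contradicts (2.4), and so (iii) fails. □

The last paragraph shows that, when (iv) fails, no selector is optimal under both $P_0$ and $P_{n^{-\alpha/2}}$ along any subsequence.

PROOF OF THEOREM 3.2. We have $f_\mu=\phi(b-\mu)b'$, where $b=a^{-1}$. So each $P_\mu$ satisfies (C₁) and has $f_\mu''\in L^2$. Its first Hermite coefficient is $\partial f_\mu/\partial\mu\neq0$, so $m=1$. With $I(\mu)=\|f_\mu'\|^2$,

$$\langle f_\mu'',\partial f_\mu/\partial\mu\rangle=-\tfrac12I'(\mu).$$

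Thus $\rho=0$ at $\mu$ if and only if $I'(\mu)=0$. If $a$ is affine then $I$ is constant, so (i) follows from Theorem 3.1.

We next show that $I$ is constant only in that case. Put $\chi=1/a'$, $\phi_\mu=\phi(\cdot-\mu)$ and $\psi=\phi_\mu^2$. Substitute $x=a(y)$, use $(\phi_\mu')^2=\frac14\psi''+\frac12\psi$, and integrate by parts. This gives

$$\begin{aligned}I(\mu)=\int\chi\{(\phi_\mu\chi)'\}^2&=\int\psi\Big\{\chi(\chi')^2-\tfrac1{12}(\chi^3)''+\tfrac12\chi^3\Big\}\\&=\frac14\int\phi(y-\mu)^2\,\frac{a'''(y)+2a'(y)}{a'(y)^4}\,dy.\end{aligned}$$

So $I$ is the convolution of a bounded continuous function with a Gaussian kernel. It is therefore analytic, and it is constant only if that function equals a constant $D$. In that case $A=a'$ satisfies $A''=A(DA^3-2)$.

Maximizing $A(y)-\delta(1+y^2)^{1/2}$ and letting $\delta\downarrow0$ produces points at which $A\to\sup A$ and $\limsup A''\le0$. Hence $D(\sup A)^3\le2$. The same argument for $-A$ gives $D(\inf A)^3\ge2$. So $A$ is constant and $a$ is affine.

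In case (ii), then, $\rho\neq0$ except at isolated values of $\mu$. We finish with an argument of Bahadur (1964). Put $d_n(\mu)=E_\mu\{1-\mathcal E(\hat h)\}$ and $\delta_n=n^{-\alpha/2}$. Suppose $d_n\to0$ on a bounded set $G$ of positive measure. Then

$$\int_Gd_n(\mu+\delta_n)\,d\mu\le\int_Gd_n+\int|1_G(\mu-\delta_n)-1_G(\mu)|\,d\mu\to0.$$

So along a subsequence, $d_n(\mu+\delta_n)\to0$ for almost every $\mu\in G$. Choose such a $\mu$ with $\rho\ne0$. Along that subsequence the selector is optimal under both $P_\mu$ and $P_{\mu+\delta_n}$, which we have seen is impossible. □

**4. The best attainable performance, and weighted cross-validation.** When Stone's standard cannot be met, it is natural to ask how nearly it can be approached. We answer this for Hermite rank 1. For any estimator $\tilde f$, define the local asymptotic risk

$$\mathcal R(\tilde f)=\sup_{t\in\mathbb R}\ \lim_{T\to\infty}\ \limsup_{n\to\infty}\ E_{t\sigma_n}\min\{\|\tilde f-f_{t\sigma_n}\|^2/M_n,\ T\}.$$

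Write $\mathcal R(\hat h)$ for $\mathcal R(\hat f_{\hat h})$. We use the same notation for the ISE-minimizing bandwidth $\hat h_0$, which is not a selector.

Let $\hat h_w$ minimize $CV_w$ with the weights

$$w_i\propto\frac{\Gamma(i-d)\,\Gamma(n+1-i-d)}{\Gamma(i)\,\Gamma(n+1-i)},\qquad d=\tfrac12(1-\alpha).\tag{4.1}$$

These are of size $n^{2d-1}\{i(n+1-i)\}^{-d}$, so $\sum w_i^2=O(n^{-1})$. They favour the two ends of the series. Adenstedt (1974) showed that $\operatorname{var}(\sum w_iY_i)\sim v_n$ under (C₂).

THEOREM 4.1. *Assume* (C₁) *and* (C₂), *with* $m=1$, $f^{(r)}\in L^2$ *and* $\alpha<2r/(2r+1)$.

(i) *Under each* $P_{t\sigma_n}$, *the limit law of* $\mathcal E(\hat h_{CV})$ *puts mass* $\frac12$ *at each of* $1$ *and* $1-\rho^2$. *If* $\rho\ne0$, *then for every selector there is a* $t$ *such that*

$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ P_{t\sigma_n}\{\mathcal E(\hat h)>1-\delta\}\le\tfrac12.$$

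(ii) *We have* $\mathcal R(\hat h_0)=1-\frac12\rho^2$ *and* $\mathcal R(\hat h_{CV})=1$. *Every selector satisfies*

$$\mathcal R(\hat h)\ge1-\tfrac12\rho^2(1-e_\alpha),$$

*and equality holds for* $\hat h_w$.

(iii) *Every estimator, of kernel type or not, satisfies* $\mathcal R(\tilde f)\ge e_\alpha$.

PROOF. Here $\theta=1$, $\lambda=0$ and $M_n\sim\sigma_n^2\|J_1\|^2$. Write $e=e_\alpha$ and $j=J_1/\|J_1\|$, and work under $P_0$. Put $\xi_n=\hat Y/\sigma_n$ and $\eta_n=(\bar Y-\hat Y)/\sigma_n$. These converge to independent centred normal variables $\xi$ and $\eta$, with variances $e$ and $1-e$.

Both $Z_1-\bar Y$ and $Z_1^w-\sum w_iY_i$ are $O_p(n^{-1/2})$. Also

$$\operatorname{var}\Big(\sum w_iY_i-\hat Y\Big)=\operatorname{var}\Big(\sum w_iY_i\Big)-v_n=o(\sigma_n^2).$$

For either set of weights, the terms with $q\ge2$ in (2.3) have total mean square $O\{n^{-1}\sum_{|i|<n}\gamma_W(i)^2\}=o(\sigma_n^2)$. Together with (3.3), this gives

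$$V_n=(\xi_n+\eta_n)j+o_p(1),\qquad V_n^w=\eta_nj+o_p(1),\qquad M_n^{-1/2}(f_{t\sigma_n}-f)\to tj.$$

Put $\ell(\beta,\zeta)=\beta^2+2\beta\rho\zeta+\zeta^2$, with $\ell(\infty,\zeta)=\infty$. By Proposition 2.2(iii),

$$\|\hat f_h-f_{t\sigma_n}\|^2/M_n=\ell\{\beta(h),\xi_n+\eta_n-t\}+\nu(h)+o_p\{1+\beta(h)^2+\nu(h)\}.\tag{4.2}$$

By (3.2), expectations under $P_{t\sigma_n}$ are obtained by inserting a uniformly integrable factor that converges to $L_t=\exp\{t\xi/e-t^2/(2e)\}$. Under the law tilted by $L_t$, the pair $(\xi-t,\eta)$ has the original law of $(\xi,\eta)$. In particular $\zeta=\xi+\eta-t$ is standard normal.

By (2.5) and Proposition 2.2(iv), $\nu\to0$ at each of $\hat h_0$, $\hat h_{CV}$ and $\hat h_w$. The limits of $\beta$ there are, respectively,

$$(-\rho\zeta)_+,\qquad0,\qquad(-\rho\eta)_+.$$

The first two limiting losses are $\zeta^2-(-\rho\zeta)_+^2$ and $\zeta^2$. The third has mean $1-E(-\rho\eta)_+^2$, because $\zeta-\eta$ is centred and independent of $\eta$. This proves the first assertion of (i) and the three equalities in (ii).

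Now let $\hat h$ be arbitrary. Pass to a subsequence along which $(\beta(\hat h),\xi_n,\eta_n)$ converges under $P_0$ to $(\beta,\xi,\eta)$ in $[0,\infty]\times\mathbb R^2$. By (4.2) and monotone convergence,

$$\mathcal R(\hat h)\ge E\{\ell(\beta,\zeta)L_t\}\quad\text{for every }t.$$

Give $t$ the $N(0,N)$ distribution, and put $\varrho=N/(N+e)$. Under the resulting joint law, $t$ given $(\beta,\xi,\eta)$ is $N(\varrho\xi,\varrho e)$. Hence $\zeta$ is conditionally normal with variance $\varrho e$ and mean $\bar\zeta=\eta+(1-\varrho)\xi$. Moreover $\bar\zeta$ is $N(0,1-\varrho e)$. The average risk is therefore at least

$$1+E\min_{\beta\ge0}(\beta^2+2\beta\rho\bar\zeta)=1-\tfrac12\rho^2(1-\varrho e).$$

Letting $N\to\infty$ completes (ii).

By (4.2) and the portmanteau theorem, the double limit in (i) is at most the tilted probability that $\ell(\beta,\zeta)=\min\ell(\cdot,\zeta)$. This is the event $\beta=(-\rho\zeta)_+$. Average over $t$ as before. The event $\beta=-\rho\zeta$ has probability zero, since $\zeta$ has a conditional density given $\beta$. So the average is at most the probability that $\rho\zeta\ge0$, which is $\frac12$. Some $t$ therefore satisfies (i).

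For (iii), put $y_n=M_n^{-1/2}\langle\tilde f-f,j\rangle$. The normalized loss is at least $\{y_n-t+o(1)\}^2$. Repeating the argument with $y_n$ in place of $\beta(\hat h)$ bounds the average risk below by the posterior variance $\varrho e$. Now let $N\to\infty$. □

The inefficiency in (i) can be severe. Take $r=2$ and the stochastic volatility model $X_i=e^{\vartheta Y_i}\varepsilon_i$, with $\vartheta>0$ and standard normal $\varepsilon_i$. Shifting $Y$ rescales the data, so $J_1=-\vartheta(xf)'$ and $\langle f'',J_1\rangle=\frac32\vartheta\|f'\|^2>0$. As $\vartheta\to0$, $f''$ and $J_1/\vartheta$ both converge in $L^2$ to $\phi''$, so $\rho^2\to1$. Thus for $\alpha<\frac45$ the best bandwidth can beat cross-validation by an arbitrarily large factor on half of all samples. These are the samples drawn from a calm period, for which oversmoothing restores the missing spread.

In this regime the theorem also favours MISE as the benchmark. If $\rho^2>0.04$, then $\mathcal R(\hat h_0)<e_\alpha$, so the ISE-minimizing bandwidth outperforms every estimator. Of its advantage $\frac12\rho^2$ over cross-validation, exactly the fraction $1-e_\alpha$ is available to a selector. When $\rho\ne0$, the rule $\hat h_w$ collects that fraction, and so has asymptotic risk strictly below minimum MISE. The gain is under 1%, and the rule requires $\alpha$. We have not studied the effect of estimating $\alpha$, nor the exact risk for higher ranks or on the boundary $\alpha=2r/(2r+1)$.

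**5. Proof of Proposition 2.2.** The conditions on $K$ give

$$c\min(|t|^r,1)\le|k(t)-1|\le C\min(|t|^r,1),\qquad|tk'(t)|\le C\min(|t|^r,1).\tag{5.1}$$

Here $tk'(t)$ is bounded because it is the Fourier transform of $-(xK)'$. By Parseval's identity, $\|B_h\|\ge ch^r$ for $h\le1$, and $\|B_h\|$ changes by at most a bounded factor when $\log h$ changes by at most 1. Also $\|B_h\|\to0$ as $h\to0$.

We shall need the fact that

$$u_h=B_h/\|B_h\|\to u\quad\text{weakly in }L^2\text{ as }h\to0.\tag{5.2}$$

If $f^{(r)}\in L^2$, dominated convergence gives $h^{-r}B_h\to(\int x^rK)f^{(r)}/r!$ in norm. Otherwise $h^{-r}\|B_h\|\to\infty$ by Fatou's lemma, while $\langle B_h,\psi\rangle=O(h^r)$ for every Schwartz function $\psi$. In either case (5.2) follows.

PART 1. PROOF OF (i) AND (ii). If $J_q$ vanished for all even $q\ge2$, then $E\{\psi(Y_1)\mid X_1\}$ would be constant for every even $\psi\in L^2(\phi)$. This contradicts (a). So $J_{q_0}\ne0$ for some even $q_0\ge2$. Since $|\gamma_W|\le s^2$, (2.3) gives $EZ_q^2\le s^{2(q-q_0)}EZ_{q_0}^2$ for $q\ge q_0$. Also $E\|Z_qJ_q\|^2\le\tau_n^2$ for every $q$. Therefore

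$$E\|Z_qJ_q\|^2\le Cs^{2q}\tau_n^2\quad\text{for all }q\text{ and }n.\tag{5.3}$$

Moreover $\tau_n^2\le Cn^{-1}\sum_{|i|<n}|\gamma_W(i)|\to0$, by (b).

Conditioning on $W$ gives

$$M(h)=\|B_h\|^2+\sum_{q\ge1}EZ_q^2\,\|K_h*J_q\|^2+\frac{R(K)}{nh}-\frac{E\|K_h*p_1\|^2}{n}.$$

The last term is $O(n^{-1})$, since $E\|p_1\|^2=\sum_qs^{2q}\|J_q\|^2<\infty$. It is negligible because $\|B_h\|^2+R(K)/(nh)\ge cn^{-2r/(2r+1)}$. Choose $h_n\to0$ with $\tau_n=o(h_n^r)$. For $h\le h_n$, (5.3) shows that the series is asymptotic to $\tau_n^2$, uniformly in $h$. For $h>h_n$, both the series and $\tau_n^2$ are $o(\|B_h\|^2)$. This proves (i).

By (5.3) and (i), $V_n$ is approximated in mean square, uniformly in $n$, by the first $Q$ terms of its expansion. Those terms lie in a fixed finite-dimensional space, which gives tightness. Their coordinates are polynomials of degree at most $Q$ in Gaussian variables, so their fourth moments are bounded by a constant times their squared second moments [Janson (1997), Chapter 5]. Uniform integrability follows, and hence $EV=0$.

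To exclude atoms we use a rotation argument, of the kind familiar from zero–one laws for Gaussian measures. Let $W'$ be an independent copy of $W$. Let $F_n(\varphi)$ be $V_n$ computed from $W\cos\varphi+W'\sin\varphi$. Each $F_n(\varphi)$ has the law of $V_n$, and $F_n(0)$ and $F_n(\pi/2)$ are independent. Since $Z_q$ is a polynomial of degree $q$,

$$F_n(\varphi)=\sum_{q:\,J_q\ne0}\ \sum_{|l|\le q}c_{nql}\,e^{\mathrm il\varphi}J_q,\qquad\sum_lE|c_{nql}|^2\|J_q\|^2\le Cs^{2q}.$$

The bound follows from Parseval's identity and (5.3). Along a further subsequence the array $(c_{nql})$ converges in distribution to an array $(c_{ql})$ satisfying the same bound. The finite-dimensional distributions of $F_n$ then converge to those of the corresponding series $F$.

If $1<x<1/s$, then $\sum_{q,l}|c_{ql}|\,\|J_q\|x^q$ has finite mean. So $F$ is almost surely an analytic $L^2$-valued function on the circle. For fixed $v\in L^2$, the set $\{\varphi:F(\varphi)=v\}$ is therefore either finite or the whole circle. By Fubini's theorem,

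$$P(V=v)=P(F\equiv v)\le P\{F(0)=v,\ F(\pi/2)=v\}=P(V=v)^2.$$

Thus $P(V=v)$ is 0 or 1, and in the latter case $v=EV=0$. □

PART 2. REMOVAL OF THE CONDITIONAL NOISE. Write $A(h)\approx A'(h)$ if $\sup_h|A(h)-A'(h)|/M(h)\to0$ in probability. By (i), terms that are uniformly $O_p(n^{-1}\log n)$, or uniformly $O_p\{n^{-1/2}M(h)^{1/2}\log n\}$, are $\approx0$.

The conditional density of $Y_i$ given $W$ is at most $U_i\phi$, where $U_i=\kappa^{-1/2}\exp\{W_i^2/(2s^2)\}$. Hence $\sup p_i\le U_i\sup f$. Since $P(U_i>x)\le C/x$, we have $P(\max_iU_i>n^2)\to0$ and $E\min(U_i,n^2)\le C\log n$. So every average of the $U_i$ with nonrandom nonnegative weights is $O_p(\log n)$.

Put $N_w(\psi)=\sum w_i\{\psi(X_i)-\langle\psi,p_i\rangle\}$, and write $N$ for equal weights. For $W$-measurable $\psi\in L^2$,

$$E\{N_w(\psi)^2\mid W\}\le C\sum w_i^2U_i\,\|\psi\|^2=O_p(n^{-1}\log n)\|\psi\|^2.\tag{5.4}$$

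Uniformity in $h$ comes from the following observation. Let $A(h)$ be absolutely continuous in $\log h$, with derivative $\dot A$. Suppose that

$$E\{A(h)^2+\dot A(h)^2\mid W\}\le T_nM(h)\quad\text{for all }h\in\mathcal H_n,\qquad T_n=O_p(n^{-1}\log n).\tag{5.5}$$

Then $A\approx0$. To see this, cover the range of $\log h$ by $O(\log n)$ unit intervals. On each of them $M$ varies by a bounded factor, and $\sup A^2\le\int(2A^2+\dot A^2)\,d\log h$. Summing gives $E(\sup_hA^2/M\mid W)\le CT_n\log n$.

Let $G$ be $K$ or $K*K$. The derivative of $G_h$ in $\log h$ is $\dot G_h$, where $\dot G=-(xG)'$ is symmetric, bounded and compactly supported. Let $g$ be $W$-measurable with $\|g-f\|^2=O_p(M_n)$. By (5.1),

$$\|G_h*g-g\|^2+\|\dot G_h*g\|^2\le C\|K_h*g-g\|^2\le C(\|B_h\|^2+\|g-f\|^2)=O_p(1)M(h),$$

uniformly in $h$. So (5.4) and (5.5) yield

$$N_w(G_h*g)\approx N_w(g).\tag{5.6}$$

Now consider $T_{G,w}(h)=n^{-1}\sum_{i\neq j}w_iG_h(X_i-X_j)$. Its Hoeffding decomposition, given $W$, is

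$$T_{G,w}(h)=\langle G_h*f_n,f_w\rangle+N_w(G_h*f_n)+N(G_h*f_w)+D_G(h)-d_G(h).$$

The term $d_G(h)=n^{-1}\sum w_i\{2(G_h*p_i)(X_i)-\langle G_h*p_i,p_i\rangle\}$ corrects for the missing diagonal. It is at most $Cn^{-1}\sum w_iU_i$ in absolute value, so $d_G\approx0$.

The term $D_G$ is the sum of the degenerate parts, which are conditionally uncorrelated for distinct unordered pairs. Hence

$$E\{D_G(h)^2\mid W\}\le2n^{-2}\sum_{i\ne j}w_i^2E\{G_h(X_i-X_j)^2\mid W\}\le\frac{C}{n^2h}\Big(n^{-1}\sum_jU_j\Big).$$

The same bound holds for $\dot D_G=D_{\dot G}$. Since $(nh)^{-1}\le CM(h)$, (5.5) gives $D_G\approx0$. With (5.6), we conclude that

$$T_{G,w}(h)\approx\langle G_h*f_n,f_w\rangle+N_w(f_n)+N(f_w).\tag{5.7}$$

The right-hand side is $O_p(1)$, uniformly in $h$, so $T_{G,w}/(n-1)\approx0$.

Taking $G=K*K$ and equal weights in (5.7) gives

$$\|\hat f_h\|^2\approx R(K)/(nh)+\|K_h*f_n\|^2+2N(f_n).$$

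By (5.6), $\langle\hat f_h,g_n\rangle\approx\langle K_h*f_n,g_n\rangle+N(g_n)$, and by (5.4), $N(f_n-g_n)\approx0$. Furthermore $CV_w(h)=\|\hat f_h\|^2-2n(n-1)^{-1}T_{K,w}(h)$. Therefore, with $C_n'$ free of $h$,

$$\begin{aligned}\|\hat f_h-g_n\|^2&\approx\|K_h*f_n-g_n\|^2+R(K)/(nh),\\CV_w(h)-C_n'&\approx\|K_h*f_n-f_w\|^2+R(K)/(nh).\end{aligned}\tag{5.8}$$

□

PART 3. PROOF OF (iii) AND (iv). Let $g$ be $g_n$ or $f_w$, and put $\tilde V_n=M_n^{-1/2}(f_n-g)$, which is tight. Then

$$M_n^{-1/2}(K_h*f_n-g)=\beta(h)u_h+\tilde V_n+(K_h*V_n-V_n).$$

Choose $h_n\to0$ with $M_n=o(h_n^{2r})$. For $h>h_n$ we have $\beta(h)\to\infty$ uniformly, and the last two terms have norm $O_p(1)$.

As $h\to0$, $K_h*\psi\to\psi$ uniformly for $\psi$ in any compact subset of $L^2$. By (5.2) the same is true of the convergence $\langle u_h-u,\psi\rangle\to0$. Tightness therefore gives

$$\sup_{h\le h_n}\big\{\|K_h*V_n-V_n\|+|\langle u_h-u,\tilde V_n\rangle|\big\}=o_p(1).$$

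On both ranges of $h$,

$$\|K_h*f_n-g\|^2/M_n=\beta(h)^2+2\beta(h)\langle u,\tilde V_n\rangle+\|\tilde V_n\|^2+o_p\{1+\beta(h)^2\}.$$

Substitute this in (5.8), and note that $M(h)/M_n\le C\{1+\beta(h)^2+\nu(h)\}$ by (i). This gives (iii) and (iv). □

## REFERENCES

ADENSTEDT, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* **2** 1095–1107.

BAHADUR, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35** 1545–1552.

BOWMAN, A. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71** 353–360.

CLAESKENS, G. and HALL, P. (2002). Effect of dependence on stochastic measures of accuracy of density estimators. *Ann. Statist.* **30** 431–454.

CSÖRGŐ, S. and MIELNICZUK, J. (1995). Density estimation under long-range dependence. *Ann. Statist.* **23** 990–999.

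DEHLING, H. and TAQQU, M. S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.* **17** 1767–1783.

HALL, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11** 1156–1174.

HALL, P. and JOHNSTONE, I. (1992). Empirical functionals and efficient smoothing parameter selection (with discussion). *J. Roy. Statist. Soc. Ser. B* **54** 475–530.

HALL, P., LAHIRI, S. N. and TRUONG, Y. K. (1995). On bandwidth choice for density estimation with dependent data. *Ann. Statist.* **23** 2241–2263.

HALL, P. and MARRON, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* **90** 149–173.

HART, J. D. and VIEU, P. (1990). Data-driven bandwidth choice for density estimation based on dependent data. *Ann. Statist.* **18** 873–890.

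JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

MIELNICZUK, J. (1997). On the asymptotic mean integrated squared error of a kernel density estimator for dependent data. *Statist. Probab. Lett.* **34** 53–58.

RUDEMO, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9** 65–78.

SAMAROV, A. and TAQQU, M. S. (1988). On the efficiency of the sample mean in long-memory noise. *J. Time Ser. Anal.* **9** 191–200.

STONE, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

WU, W. B. and MIELNICZUK, J. (2002). Kernel density estimation for linear processes. *Ann. Statist.* **30** 1441–1459.
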